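# On the value of hindsight for a random number of disorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence leaves its nominal transition law on a random number $K$ of segments. One observer has to stop inside such a segment. Another sees the whole sequence and then names a moment belonging to one. We ask how large the success probability $M$ of the second observer can be when the optimal success probability of the first is at most $v$. For every distribution of $K$ the answer is, up to absolute constants,
$$v\sum_{k\ge1}\log^2\Big(1+\frac{\mathbf P(K\ge k)}{kv}\Big).$$
In particular $M\le C\sqrt{v\,\mathbf EK}$, whatever the transition laws and the positions and lengths of the segments. For two disorders the exact asymptotics are found as $v\to0$. They are $\frac12v\log^2(1/v)$ for Markov sequences and $v\log(1/v)$ for independent observations. For geometric *a priori* distributions the constant $\frac12$ is replaced by an explicit function of the parameter of the segment length.

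*MSC:* Primary 60G40; Secondary 60G42, 62L15.

## 1. Introduction

Let a random sequence switch at unobservable moments from a nominal transition law to a disturbed one and back. We want to indicate a moment at which the disturbed law acts. In quality control this means picking an item made by a faulty machine, either as it leaves the line or later in the warehouse. In epidemiology it means raising the alarm during an outbreak, or dating the outbreak from the archive. Our question is how much easier the retrospective task can be.

The Bayesian disorder problem goes back to Shiryaev [11], and the probability maximizing criterion to Bojdecki [5]. Yoshida [15] treated two disorders. Szajowski [12] found the rule that stops a Markov sequence between two disorders with maximal probability, and in [13] he allowed the disorders to coincide, so that their number is random. For independent observations under false alarm constraints, Tartakovsky et al. [14] solved a problem with one segment of geometric length, and Tajer and Heydari [10] studied stopping within any one of several segments. These papers construct optimal sequential rules. They do not bound the retrospective value in terms of the sequential one.

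Bounds of that kind are known as prophet inequalities. The ratio of the two values is at most 2 for independent nonnegative rewards (Krengel and Sucheston [8]). This remains true for noisy observations if the pairs (reward, observation) are independent (Assaf, Goldstein and Samuel-Cahn [3]). Rewards that depend on later signals were considered by Mauras, Mohan and Reiffenhäuser [9]. For rewards driven by a hidden parameter, AmaniHamedani et al. [2] showed that the ratio can grow linearly in the number of parameter values or in the horizon.

The closest result is that of Hill and Kertz [7]: the expected supremum of an adapted $[0,1]$-valued sequence with optimal stopping value $V$ is at most $V-V\log V$. In our problem it controls the *a posteriori* probabilities computed from past data. The retrospective observer also revises these probabilities in the light of later data, and we shall see that his value can exceed the Hill–Kertz bound by an arbitrarily large factor.

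This paper shows that the largest possible gain from hindsight is governed by the distribution of the number of disorders. The problem is formulated in Section 2, and Section 3 contains the martingale estimates. The main results are Theorem 4.2, for a random number of disorders, and Theorem 5.2, for two disorders. The building blocks of the extremal models are described in the Appendix.

## 2. Formulation of the problems

Let $\Theta$ be a random finite subset of $\{1,2,\dots\}$ with an arbitrary *a priori* distribution $w_S=\mathbf P(\Theta=S)$. The maximal intervals of a set are called its *segments*, and their last elements its *ends*. Thus
$$\Theta=[\theta_1,\theta_2)\cup\dots\cup[\theta_{2K-1},\theta_{2K}),\qquad \theta_1<\theta_2<\dots<\theta_{2K},$$
where $K\ge0$ is the number of segments and $2K$ is the number of disorders.

Let $f^0_x(y)$ and $f^1_x(y)$ be transition densities with respect to a $\sigma$-finite measure, such that $f^1_x(y)=0$ whenever $f^0_x(y)=0$. The state $X_0$ is fixed. Given $\Theta$, the sequence $(X_n)$ is Markov, and its $n$th transition has density $f^1$ if $n\in\Theta$ and $f^0$ otherwise. A *model* consists of $(w_S)$, $f^0$, $f^1$ and $X_0$. The observations are called *independent* if $f^0_x$ and $f^1_x$ do not depend on $x$. Put $\mathcal F_n=\sigma(X_0,\dots,X_n)$.

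By the *geometric prior* we mean the distribution of [13] without an atom at time zero. Here $\Theta=[\theta_1,\theta_2)$, the variables $\theta_1$ and $\theta_2-\theta_1$ are independent, and for $j,l\ge1$
$$\mathbf P(\theta_1=j)=p_1^{j-1}q_1,\qquad \mathbf P(\theta_2=\theta_1)=\rho,\qquad \mathbf P(\theta_2-\theta_1=l)=(1-\rho)p_2^{l-1}q_2, \tag{2.1}$$
where $q_i=1-p_i\in(0,1)$ and $\rho\in[0,1)$.

### 2.1. Sequential detection

The value of stopping between the disorders is
$$V=\sup_\tau\mathbf P(\tau\in\Theta),$$
where $\tau$ runs over the $(\mathcal F_n)$-stopping times with values in $\{1,2,\dots,\infty\}$.

### 2.2. Retrospective detection

The value with hindsight is
$$M=\sup_T\mathbf P(T\in\Theta),$$
where $T$ runs over all $\mathcal F_\infty$-measurable positive integer random variables. Clearly $V\le M\le\mathbf P(K\ge1)$. We look for the largest $M$ compatible with $V\le v$.

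**Remark 2.1.** In [13] a third density $f^2$ acts from $\theta_2$ on. We take $f^2=f^0$. This does not affect $V$, but without a restriction on $f^2$ no comparison is possible. Indeed, take (2.1) with $f^1=f^0$ and with $f^2$ singular to them. Then $\theta_2$ is observed, so $M=1-\rho$, whereas $V=\max_n\mathbf P(n\in\Theta)\le q_1/q_2$.

## 3. On the unnormalized *a posteriori* processes

Let $\mathbf P_0$ be the law of the sequence without disorders, and let $L_n=f^1_{X_{n-1}}(X_n)/f^0_{X_{n-1}}(X_n)$. The *mass* of a set $S$ at time $n$ is
$$m_S(n)=w_S\prod_{t\in S,\ t\le n}L_t .$$
It is a $\mathbf P_0$-martingale that moves only at the times belonging to $S$. Write $m_S$ for its final value, and put
$$Y_n=\sum_{S\ni n}m_S(n),\qquad Y_\infty=0,\qquad Z_n=\sum_{S\ni n}m_S,\qquad \xi=\sup_nZ_n .$$
A superscript $\mathcal A$ means that the sums are restricted to a family $\mathcal A$ of nonempty sets. Note that $\xi^{\mathcal A}$ is subadditive in $\mathcal A$ and that $\mathbf E_0\xi^{\mathcal A}\le\mathbf P(\Theta\in\mathcal A)$.

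**Lemma 3.1.** *We have $V=\sup_\tau\mathbf E_0Y_\tau$ and $M=\mathbf E_0\xi$.*

*Proof.* Given $\Theta=S$, the law of the observations has density $\prod_{t\in S}L_t$ with respect to $\mathbf P_0$. Hence $\mathbf P(T=n,\Theta=S)=\mathbf E_0[m_S;T=n]$, and so $\mathbf P(T\in\Theta)=\mathbf E_0Z_T$. If $T$ is a stopping time, $m_S$ may be replaced by $m_S(n)$ on $\{T=n\}$. Finally, $\sum_Sm_S<\infty$ a.s. and all the sets are finite. Therefore $Z_n\to0$ and the supremum $\xi$ is attained. ∎

We shall estimate $\xi$ when $Y$ is kept below a fixed level. On any filtered probability space, call nonnegative supermartingales $(u_S(n))_{n\ge0}$, $S\in\mathcal A$, a *$(k,\delta,\lambda)$-system* if

1. every $S\in\mathcal A$ is finite and nonempty and has at most $k$ segments;
2. the $u_S(0)$ are constants whose sum is at most $\delta$;
3. $u_S(n)=u_S(n-1)$ for $n\notin S$;
4. $\sum_{S\ni n}u_S(n)\le\lambda$ for all $n$.

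For example, let $\mathcal A$ satisfy condition 1 and $\mathbf P(\Theta\in\mathcal A)\le\delta$. Then such a system under $\mathbf P_0$ is given by
$$u_S(n)=w_S\prod_{t\in S,\ t\le n}L_t\,\mathbb I_{\{t<\tau\}},\qquad \tau=\inf\{n:Y_n^{\mathcal A}>\lambda\}. \tag{3.1}$$

The next lemma is the main estimate. Expanding a moment over copies of the hidden set is a familiar device in combinatorial testing (see [1]). For $k=1$ and a single $n$, the estimate is a form of the energy inequality for bounded potentials (see [6, Ch. VI]). Here we handle the supremum over all $n$ and obtain linear dependence on $k$.

**Lemma 3.2.** *For a $(k,\delta,\lambda)$-system put $\zeta=\sup_n\sum_{S\ni n}u_S(\infty)$. For all integers $r\ge1$,*
$$\mathbf E\zeta^r\le e\,\delta\,r!\,(4k\lambda)^{r-1}. \tag{3.2}$$
*If $k=1$, then*
$$\mathbf E\zeta^r\le\delta\,r!\,\lambda^{r-1}. \tag{3.3}$$

*Proof.* All tuples $\mathbf S=(S_1,\dots,S_r)\in\mathcal A^r$ considered below have nonempty intersection. Let $t(\mathbf S)$ be the last time that belongs to at least two entries, with $t(\mathbf S)=0$ if $r=1$. Put
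$$\Pi_{\mathbf S}(n)=\prod_{i=1}^ru_{S_i}(n),\qquad F(\mathbf S)=\mathbf E\,\Pi_{\mathbf S}(t(\mathbf S)).$$
After time $t(\mathbf S)$ at most one factor moves at each step. The product is therefore a supermartingale from that time on, and
$$\mathbf E\,\Pi_{\mathbf S}(n)\le F(\mathbf S)\qquad\text{for }t(\mathbf S)\le n\le\infty. \tag{3.4}$$
Since $\zeta^r\le\sum_{\mathbf S}\Pi_{\mathbf S}(\infty)$, we get $\mathbf E\zeta^r\le\sum_{\mathbf S}F(\mathbf S)$.

**Ad (3.2).** Let $\mathcal E(\mathbf S)$ be the set of times $n\ge t(\mathbf S)$ that are an end of some entry. Put $\omega=1+1/k$ and
$$B_r=\sum_{\mathbf S}\omega^{|\mathcal E(\mathbf S)|}F(\mathbf S).$$
Then $\mathbf E\zeta^r\le B_r$ and $B_1\le\omega^k\delta\le e\delta$.

Let $r\ge2$ and $t=t(\mathbf S)$. Two entries contain $t$, and they do not both contain $t+1$. So we can choose $i\ne j$ such that $t$ is an end of $S_i$ and $t\in S_j$. Let $\mathbf S'$ be the tuple with $S_j$ deleted. Since $t(\mathbf S')\le t$, we have $t\in\mathcal E(\mathbf S')$.

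List $\mathcal E(\mathbf S')$ as $t_1>t_2>\cdots$, and let $t=t_a$. Every element of $\mathcal E(\mathbf S)$ is one of $t_1,\dots,t_a$ or an end of $S_j$. Hence $|\mathcal E(\mathbf S)|\le a+k$. The tuple $\mathbf S$ is determined by $j$, $\mathbf S'$ and $S_j$, so
$$B_r\le r\sum_{\mathbf S'}\sum_{a=1}^{|\mathcal E(\mathbf S')|}\omega^{a+k}\,\mathbf E\Big[\Pi_{\mathbf S'}(t_a)\sum_{S\ni t_a}u_S(t_a)\Big].$$
By condition 4 and (3.4), the expectation is at most $\lambda F(\mathbf S')$. Summing over $a$ gives
$$B_r\le r\lambda\,\frac{\omega^{k+1}}{\omega-1}\,B_{r-1}\le4k\lambda r\,B_{r-1},$$
and (3.2) follows.

**Ad (3.3).** At the cost of a factor $r!$, consider only the tuples with $\max S_1\le\dots\le\max S_r$. These are intervals with a common point, so $t(\mathbf S)=\max S_{r-1}\in S_r$. By condition 4 and (3.4), the sum of $F(\mathbf S)$ over $S_r$ is at most $\lambda F(S_1,\dots,S_{r-1})$. Induction gives (3.3). ∎

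For $s>0$ and $z\ge0$ we have $(\zeta-z)^+\le e^{-sz}(e^{s\zeta}-1)/s$. Expanding the exponential with $s=1/(8k\lambda)$, we obtain
$$\mathbf E(\zeta-z)^+\le2e\,\delta\,e^{-z/(8k\lambda)}. \tag{3.5}$$
For $k=1$ and $\gamma>1$, the choice $s=1/(\gamma\lambda)$ gives
$$\mathbf E(\zeta-z)^+\le\frac{\gamma}{\gamma-1}\,\delta\,e^{-z/(\gamma\lambda)}. \tag{3.6}$$

**Lemma 3.3.** *For a $(k,\delta,\lambda)$-system, $s=1/(4k\lambda)$ and any stopping time $\tau$,*
$$\mathbf E\Big[\exp\Big(s\sum_Su_S(\tau)\Big);\ \tau<\infty\Big]\le e^{2s\delta+1/8}.$$

*Proof.* Let $r_S(n)$ be the number of ends of $S$ that are at least $n$, and let $c_S(n)=s(1+r_S(n)/k)\in[s,2s]$. Put
$$U_n=\sum_Sc_S(n)u_S(n),\qquad A_n=\sum_{S\ni n}c_S(n)u_S(n)\le2s\lambda\le\tfrac12 .$$
Since $U_0\le2s\delta$, it suffices to show that $\exp(U_n-A_n^2/2)$ is a supermartingale.

Let $D$ be the sum of $u_S(n)$ over the sets that have an end at $n$, and put $A'=\sum_{S\ni n+1}c_S(n+1)u_S(n)$. Then
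$$U_{n+1}=U_n-\frac{sD}k-A'+A_{n+1}.$$
The quantity $a=\min(A',1)$ satisfies $\mathbf E(A_{n+1}\mid\mathcal F_n)\le a$ and $a\ge A_n-2sD$. The function $e^{y-y^2/2}$ is increasing and concave on $[0,1]$, so
$$\mathbf E\big(e^{U_{n+1}-A_{n+1}^2/2}\mid\mathcal F_n\big)\le e^{U_n-sD/k-a^2/2}.$$
It remains to observe that
$$\frac{a^2}2\ge\frac{A_n^2}2+A_n(a-A_n)\ge\frac{A_n^2}2-4s^2\lambda D=\frac{A_n^2}2-\frac{sD}k .\qquad∎$$

## 4. Hindsight for a random number of segments

### 4.1. A bounded number of segments

**Lemma 4.1.** *Let $V\le v$. Suppose that the sets of $\mathcal A$ have at most $k$ segments and that $\mathbf P(\Theta\in\mathcal A)\le ykv$, where $y\ge1$. Then*
$$\mathbf E_0\xi^{\mathcal A}\le198\,kv\log^2(1+y).$$

*Proof.* Put $\delta=ykv$ and $I=\lceil\log y\rceil$. For $0\le i\le I$ let
$$\lambda_i=e^iv,\qquad\tau_i=\inf\{n:Y^{\mathcal A}_n>\lambda_i\}.$$
By Lemma 3.1, $\mathbf E_0Y^{\mathcal A}_{\tau_i}\le v$. Hence $\mathbf P_0(\tau_i<\infty)\le e^{-i}$.

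Let $D_0=\{\tau_0=\infty\}$ and $D_i=\{\tau_{i-1}<\infty=\tau_i\}$ for $i\ge1$, so that $\mathbf P_0(D_i)\le e^{1-i}$. On $D_i$ the variable $\xi^{\mathcal A}$ equals the variable $\zeta$ of the system (3.1) with level $\lambda_i$. Taking $z=8k\lambda_iI$ in (3.5), we get
$$\mathbf E_0[\xi^{\mathcal A};D_i]\le ze^{1-i}+2e\delta e^{-I}\le(8eI+2e)kv .$$

It remains to treat the event $\{\tau<\infty\}$, where $\tau=\tau_I$. Use (3.1) with level $\lambda_I$, and put $R=\sum_Su_S(\tau)$. On this event $\sum_{S\in\mathcal A}m_S(\tau)=Y^{\mathcal A}_\tau+R$. By optional sampling,
$$\mathbf E_0[\xi^{\mathcal A};\tau<\infty]\le v+\mathbf E_0[R;\tau<\infty].$$
For $s=1/(4k\lambda_I)$ we have $2s\delta\le1/2$ and $sR\le I+e^{sR-I-1}$. Lemma 3.3 gives
$$\mathbf E_0[R;\tau<\infty]\le4k\lambda_I\big(Ie^{-I}+e^{-I-1}e^{5/8}\big)\le4(I+1)kv .$$
Altogether $\mathbf E_0\xi^{\mathcal A}\le22(I+1)^2kv$, and $I+1\le2+\log y\le3\log(1+y)$. ∎

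### 4.2. Solution of the problem

Fix a distribution of $K$ and write $a_k=\mathbf P(K\ge k)$. Let $\mathcal M(v)$ be the supremum of $M$ over all models with this distribution of $K$ and with $V\le v$. Put
$$\Psi(v)=v\sum_{k\ge1}\log^2\Big(1+\frac{a_k}{kv}\Big).$$
Since $V\le a_1$ in every model, only $v\le a_1$ is of interest.

**Theorem 4.2.** *For every distribution of $K$ and every $0<v\le a_1$,*
$$\frac1{104}\,\Psi(v)\le\mathcal M(v)\le800\,\Psi(v).$$
*The lower bound holds already for models with a finite state space.*

*Proof.* The sequence $y_k=a_k/(kv)$ decreases to zero, and $y_1\ge1$. For those $i\ge0$ with $8^i\le y_1$ put
$$k_i=\max\{k:y_k\ge8^i\}.$$

*Upper bound.* For $2^j\le k_0$ let $\mathcal A_j$ consist of the sets whose number of segments lies in $[2^j,2^{j+1})$. Apply Lemma 4.1 to $\mathcal A_j$ with $k=2^{j+1}$ and $y=y_{2^j}$. The remaining nonempty sets have total probability at most
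$$a_{k_0+1}<2k_0v\le\frac{2\Psi(v)}{\log^22}\le5\Psi(v).$$
By subadditivity and the monotonicity of $(y_k)$,
$$M\le396\,v\sum_j2^j\log^2(1+y_{2^j})+5\Psi(v)\le797\,\Psi(v).$$

*Lower bound.* We arrange the blocks of Lemma A.2 in stages, which are linked by the kind of martingale that is extremal in [7].

Put $\lambda_i=2^{i-1}v$ and $\delta_i=2^{-i-1}a_{k_i}$. The sequence $(k_i)$ is nonincreasing, so $\delta_0+\dots+\delta_i<a_{k_i}$. Using auxiliary randomization, we can therefore choose successively disjoint events $C_i\subset\{K\ge k_i\}$ of probability $\delta_i$.

Fix an integer $g\ge4/v$. Stage $i$ consists of $g$ blocks in disjoint time windows, each with parameters $(k_i,\delta_i/g,\lambda_i,h)$. The stages follow in the order of $i$. On $C_i$, let $\Theta'$ be a set drawn from the blocks of stage $i$ in proportion to the weights. Outside $\bigcup_iC_i$, let $\Theta'=\emptyset$.

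Before each stage $i\ge1$ a coin is observed, which is fair under both regimes. After the first tail, all trials have parameter 1 and so carry no information. The stages before the first tail are called *played*.

Let $U_n$ start from $v/2$, double at each head and vanish from the first tail on. It is a $\mathbf P_0$-martingale. In the model with hidden set $\Theta'$, we have $Y_n\le\lambda_i=U_n$ during a played stage $i$, and $Y_n\le1/g\le v/4$ at all other times. Therefore $\mathbf P(\tau\in\Theta')\le3v/4$ for every stopping time $\tau$.

Next we restore the prescribed number of segments. Let $H$ be the end of the last stage, after which the regimes coincide. If $\Theta'$ has $K-d$ segments with $d\ge1$, put
$$\Theta''=\{H+J+2,\ H+J+4,\ \dots,\ H+J+2d\},$$
where $J$ is uniform on $\{1,\dots,\lceil4d/v\rceil\}$. Otherwise put $\Theta''=\emptyset$. Then $\Theta=\Theta'\cup\Theta''$ has exactly $K$ segments. Given $\Theta'$, the set $\Theta''$ is independent of the observations and contains any fixed time with probability at most $v/4$. Hence $V\le v$ for $\Theta$, and $M$ is no smaller than for $\Theta'$.

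Stage $i$ is the last played one with probability at least $2^{-i-1}$. Condition on this event. Under $\mathbf P_0$ the final masses of the $g$ blocks of this stage are independent. The sets of a block have a common point, so $\xi$ is at least the largest of these masses. Put $b=\delta_i/(k_i\lambda_i)$. By Lemma A.2 and Fatou's lemma, the lower limit as $h\to\infty$ of the expected largest mass is at least
$$k_i\lambda_i\int_0^\infty\Big[1-\Big(1-\frac{be^{-s}}g\Big)^g\Big]ds\ \ge\ k_i\lambda_i\int_0^\infty\frac{be^{-s}}{1+be^{-s}}\,ds=k_i\lambda_i\log(1+b).$$
Now $b=4^{-i}y_{k_i}\ge2^i$ and $\log(1+2^i)\ge(i+1)/2$. Consequently
$$\mathcal M(v)\ge\frac v8\,\Sigma,\qquad\text{where }\Sigma=\sum_i(i+1)k_i .$$

It remains to compare $\Sigma$ with $\Psi(v)$. For $k\le k_0$ define the integer $d_k\ge1$ by $8^{d_k-1}\le y_k<8^{d_k}$. Then $\Sigma=\sum_{k\le k_0}d_k(d_k+1)/2$ and $\log^2(1+y_k)\le d_k^2\log^29\le5d_k^2$. For $k>k_0$ we have $y_k<(k_0+1)/k$, so $\sum_{k>k_0}y_k^2\le k_0+2\le3\Sigma$. Thus $\Psi(v)\le13v\Sigma$, which completes the proof. ∎

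**Corollary 4.3.** *There is an absolute constant $C$ such that in every model*
$$M\le C\sqrt{V\,\mathbf EK}. \tag{4.1}$$
*This order is attained whenever $K\in\{0,k\}$, $\mathbf P(K=k)=a>0$ and $v=a/k$. In that case $\mathcal M(v)\ge c\sqrt{v\,\mathbf EK}$ with an absolute constant $c>0$.*

*Proof.* We may assume $0<\mathbf EK<\infty$, so that $V>0$. Since $a_k\le\mathbf EK/k$,
$$\Psi(v)\le\sqrt{v\,\mathbf EK}\int_0^\infty\log^2(1+t^{-2})\,dt,$$
and the integral is finite. Take $v=V$. In the second assertion, $\Psi(v)\ge kv\log^22$ and $kv=\sqrt{v\,\mathbf EK}$. ∎

### 4.3. Remarks

Evaluating $\Psi$ gives the following orders. The first is uniform in $k$ and $v\le1/k$. The other two hold as $v\to0$.

| Distribution of $K$ | Order of $\mathcal M(v)$ |
|---|---|
| $K=k$ | $kv\log^2(2/(kv))$ |
| geometric | $v\log^3(1/v)$ |
| $\mathbf P(K\ge k)\asymp k^{-\alpha}$, $\alpha>0$ | $v^{\alpha/(1+\alpha)}$ |

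The proof of the upper bound uses only the rules that stop when some $Y^{\mathcal A_j}$ first exceeds a constant. So if $M>800\Psi(v)$, one of these explicit rules succeeds with probability greater than $v$.

The chains constructed for the lower bound have large state spaces. However, (4.1) is nearly sharp for coin tossing too. Let the observations be fair bits outside $\Theta$ and ones on $\Theta$. Take $b$ disjoint groups of times, no two times being adjacent. Each group consists of a marker followed by $k=\lceil8b\log b\rceil$ rounds of $b$ times. Let $\Theta$ consist of the marker of a uniformly chosen group and of one time, chosen uniformly and independently, from each of its rounds.

The retrospective observer names the marker of the group whose rounds contain the most ones. By Hoeffding's inequality, $M\ge1-be^{-k/(4b)}\ge1-1/b$.

At the markers $Y_n\le2/b$. At any other time, the *a posteriori* probability of belonging to $\Theta$ is at most 2 divided by the total number of ones in the current round, even if the group is disclosed. A given round has fewer than $b/4$ ones with probability at most $e^{-b/8}$. Hence $V\le10/b+ke^{-b/8}$. Thus $M\to1$ as $b\to\infty$, while $V\,\mathbf EK=O(\log\mathbf EK)$.

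## 5. Sharp constants for two disorders

In this section $K\le1$, so $\Theta=[\theta_1,\theta_2)$ with $\theta_1\le\theta_2$.

### 5.1. Repeated alarms

Fix levels $0<\lambda_1\le\dots\le\lambda_N\le1$. Put $\tau_0=0$ and
$$Y^i_n=\sum_{S\ni n,\ \min S>\tau_{i-1}}m_S(n),\qquad \tau_i=\inf\{n>\tau_{i-1}:Y^i_n>\lambda_i\},\qquad b_i=\mathbf P_0(\tau_i<\infty).$$
For $\gamma>0$ let $z(\lambda)=\gamma\lambda\log(e/\lambda)$, which increases on $(0,1]$. Write $z_i=z(\lambda_i)$ for $i\ge1$ and $z_0=0$. Put
$$\kappa=\frac{q_2}{\log(1/p_2)} .$$

**Lemma 5.1.** *Suppose that either the prior is arbitrary and $\gamma>1$, or the prior is (2.1) and $\gamma=\kappa$. Then*
$$M\le\sum_{i=1}^N\Big[(z_i-z_{i-1}+C\lambda_i)\,b_{i-1}+\mathbf E_0Y^i_{\tau_i}\Big]+b_N, \tag{5.1}$$
*where $C=\gamma/(\gamma-1)$ in the first case and $C=1/p_2$ in the second.*

*Proof.* Every interval is of one of three kinds:

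- it starts after some $\tau_{i-1}$ and contains $\tau_i$;
- it starts after $\tau_N$;
- it lies strictly between some $\tau_{i-1}$ and $\tau_i$.

By optional sampling, the first two kinds have expected total final mass at most $\sum_i\mathbf E_0Y^i_{\tau_i}+b_N$.

Let $\xi_i$ be defined like $\xi$, using only the intervals contained in $(\tau_{i-1},\tau_i)$. These time ranges are disjoint, so the third kind contributes to $\xi$ at most
$$\max_i\xi_i\le\sum_i(z_i-z_{i-1})\,\mathbb I_{\{\tau_{i-1}<\infty\}}+\sum_i(\xi_i-z_i)^+ .$$
It remains to prove that $\mathbf E_0(\xi_i-z_i)^+\le C\lambda_ib_{i-1}$.

In the first case, condition on $\tau_{i-1}=t<\infty$. Under the conditional measure, (3.1) defines a $(1,1,\lambda_i)$-system on the intervals starting after $t$, and $\xi_i\le\zeta$. The claim follows from (3.6).

In the second case, the intervals ending at $n$ carry exactly the fraction $q_2$ of $Y^i_n$. For $n<\tau_i$ their final mass is therefore at most $q_2\lambda_i$. So the intervals of length at most $l$ contribute at most $lq_2\lambda_i$ to $\xi_i$. The longer ones have expected total mass at most $p_2^lb_{i-1}$. Taking $l=\lfloor\log(e/\lambda_i)/\log(1/p_2)\rfloor$, we have $lq_2\lambda_i\le z_i$ and $p_2^l\le\lambda_i/p_2$. ∎

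### 5.2. Solution of the problem

**Theorem 5.2.** *As $v\to0$, the supremum of $M$ over the models with $V\le v$ is asymptotically equal to*

**(a)** $\ \dfrac{q_2}{2\log(1/p_2)}\,v\log^2\dfrac1v\ $ *for the geometric prior (2.1), where $p_2$ and $\rho$ are fixed, and $p_1$ and the transition densities are arbitrary;*

**(b)** $\ \dfrac12\,v\log^2\dfrac1v\ $ *for arbitrary priors with $K\le1$ and arbitrary transition densities;*

**(c)** $\ v\log\dfrac1v\ $ *for arbitrary priors with $K\le1$ and independent observations.*

*Proof.* Fix $\varepsilon\in(0,1)$ and put $\ell=\log(1/v)$. Implied constants may depend on $\varepsilon$, and in part (a) also on $p_2$ and $\rho$. We let $v\to0$ and then $\varepsilon\to0$.

*Upper bounds in (a) and (b).* Take $\gamma=\kappa$ in (a) and $\gamma=1+\varepsilon$ in (b). Let
$$N=\lceil\ell/\varepsilon\rceil,\qquad\lambda_i=ve^{i\ell/N},\quad0\le i\le N. \tag{5.2}$$
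Since $Y^i\le Y$, we have $\mathbf E_0Y^i_{\tau_i}\le v$ and $b_i\le v/\lambda_i$. As $z'(\lambda)=\gamma\log(1/\lambda)$,
$$\sum_i(z_i-z_{i-1})b_{i-1}\le z(v)+e^\varepsilon v\int_v^1\frac{\gamma\log(1/\lambda)}\lambda\,d\lambda=\frac{\gamma e^\varepsilon}2\,v\ell^2+O(v\ell).$$
The other terms of (5.1) add up to $O(v\ell)$.

*Upper bound in (c).* Take $\gamma=1+\varepsilon$ and $\lambda_i=(1+\varepsilon)v$ for all $i$. On $\{\tau_{i-1}=t\}$, the process $Y^i$ and the time $\tau_i$ coincide with a process dominated by $Y$ and a stopping time, both of which depend only on $X_{t+1},X_{t+2},\dots$. These observations are independent of $\mathcal F_t$ under $\mathbf P_0$. Therefore $\mathbf E_0Y^i_{\tau_i}\le vb_{i-1}$, and so $b_i\le b_{i-1}/(1+\varepsilon)$. Letting $N\to\infty$ in (5.1), we get
$$M\le(1+\varepsilon)^2v\ell+O(v).$$

*Lower bound in (a).* Under (2.1),
$$Y_n=L_n(p_2Y_{n-1}+\alpha_n),\qquad Y_0=0,\qquad\alpha_n=(1-\rho)q_1p_1^{n-1},$$
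so $\mathbf E_0Y_n\le q_1/q_2$. Use the levels (5.2) and let $q_1\le q_2v$ be small. We shall send $q_1$ to zero with $v$ fixed.

There are $N$ consecutive stages $i=0,\dots,N-1$, each of length $J=\lfloor1/(Nq_1)\rfloor$. The last observation of each stage, except the final stage, also includes an independent coin with probability of heads $e^{-\ell/N}$ under both regimes. Stages are played until the first tail.

In a played stage $i$, the $n$th observation is a trial (see the Appendix) with parameter $(p_2Y_{n-1}+\alpha_n)/\lambda_i$. By induction this parameter lies in $(0,1]$ and $Y_n\in\{0,\lambda_i\}$. After the end $\sigma$ of the last played stage, all trials have parameter 1.

Let $U_n=\lambda_i$ if $i$ heads and no tail have been seen by time $n$, and let $U_n=0$ once a tail has been seen. This is a martingale with mean $v$. For $n<\sigma$ we have $Y_n\le U_n$, and for $n\ge\sigma$ we have $Y_n\le Y_\sigma+q_1/q_2$. Since $\sigma$ takes only $N$ values,
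$$V\le v+(N+1)q_1/q_2\le(1+\varepsilon)v$$
for small $q_1$.

To estimate $M$, put
$$l_i=\Big\lfloor\frac{\log(1/\lambda_i)-3\log\ell}{\log(1/p_2)}\Big\rfloor .$$
Suppose $l_i\ge1$, and condition on stage $i$ being the last played one. This event has probability at least $(1-e^{-\ell/N})v/\lambda_i$. The stage contains $\lfloor J/l_i\rfloor$ disjoint strings of $l_i$ consecutive times. If all the trials of a string starting at $n$ succeed, then
$$Z_n\ge q_2\lambda_i\sum_{j=0}^{l_i-1}\ \prod_{t=n+1}^{n+j}\frac{p_2\lambda_i}{p_2\lambda_i+\alpha_t}.$$
The right-hand side tends to $q_2\lambda_il_i$ as $q_1\to0$, uniformly in $n$.

For $n\le1/q_1$ we have $\alpha_n\ge(1-\rho)q_1/4$. Given the past, a string therefore succeeds with $\mathbf P_0$-probability at least $(1-\rho)q_1p_2^{l_i}/(4\lambda_i)$. As $q_1\to0$, the upper limit of the probability that no string succeeds is at most
$$\exp\Big(-\frac{(1-\rho)p_2^{l_i}}{4Nl_i\lambda_i}\Big).$$
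Since $p_2^{l_i}\ge\lambda_i\ell^3$ and $Nl_i=O(\ell^2)$, this bound tends to zero with $v$, uniformly in $i$. Finally, $\sum_{i<N}q_2l_i\ge\kappa N(\ell/2-O(\log\ell))$ and $N(1-e^{-\ell/N})\ge e^{-\varepsilon}\ell$. Hence
$$\liminf_{q_1\to0}M\ge(1-o(1))(1-e^{-\ell/N})\,v\sum_{i<N}q_2l_i^+\ge(1-o(1))\,\frac{\kappa e^{-\varepsilon}}2\,v\ell^2 .$$

*Lower bound in (b).* This follows from (a), because $\kappa\to1$ as $p_2\to1$.

*Lower bound in (c).* Let $N=\lfloor1/v\rfloor+1$. Let every observation be a trial with parameter $1-1/h$, so that the observations are independent. Place the single segment in one of $N$ disjoint slots, chosen uniformly. Lemma A.1 applies with $\beta=1-1/h$ and $\lambda=1/(N\beta)$. It gives $V\le\lambda\le v$ for large $h$.

Under $\mathbf P_0$ the final masses of the slots are independent, and they converge in law to exponential variables with mean $1/N$. By Fatou's lemma,
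$$\liminf_{h\to\infty}M\ge\frac1N\sum_{j=1}^N\frac1j\sim v\ell .\qquad∎$$

## 6. Final remarks

Lemmas 3.2 and 3.3 do not use the Markov property. The upper bounds in Theorem 4.2, Corollary 4.3 and Theorem 5.2(a),(b) therefore hold also when both conditional densities depend on time and on the whole past.

Theorem 5.2 shows that, for two disorders, dependence between the observations increases the largest gain from hindsight by one logarithmic factor. We do not know the analogue of Theorem 4.2 for independent observations when more than one segment is possible. The best constant in (4.1) is also open, and no attempt has been made to optimize the constants in Theorem 4.2.

## Appendix. Useful constructions

### A.1. Trials and slots

Suppose that each observation takes finitely many values, that its law under either regime depends on time and on the past, and that the regimes coincide after a fixed time $H$. Such a description defines a model of Section 2 with a finite state space: take the history as the state and freeze it after time $H$.

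A *trial with parameter* $\beta\in(0,1]$ is an observation that is a success surely under $f^1$, and with probability $\beta$ under $f^0$. Its likelihood ratio is $1/\beta$ on success and $0$ on failure. Times not otherwise specified carry trials with parameter 1.

Let $h\ge2$ be an integer and $p=1-1/h$. A *slot* consists of $h^2$ consecutive trials. The first has a parameter $\beta$, and the others have parameter $p$. A segment *placed* in the slot starts at its first time. Its length is independent of the rest of the hidden set, is at most $h^2$, and exceeds $j$ with probability $p^j$ for $j<h^2$.

**Lemma A.1.** *Suppose that the sets using a slot have total mass $\beta\lambda$ just before it. Then $Y_n\le\lambda$ in the slot, and the total mass of these sets after the slot is $\lambda\chi\eta$. Under $\mathbf P_0$, given the past, $\chi$ and $\eta$ are independent, $\chi$ is Bernoulli with mean $\beta$, and $0\le\eta\le h+1$. The law of $\eta$ depends only on $h$ and converges to the standard exponential law as $h\to\infty$.*

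*Proof.* If the first $j$ trials succeed, the sets containing the $j$th time of the slot have mass
$$\beta\lambda\cdot p^{j-1}\cdot\beta^{-1}p^{-(j-1)}=\lambda .$$
Otherwise they have mass zero. For $j<h^2$, the fraction $1/h$ of this mass belongs to the segments ending at that time.

Let $\chi$ indicate success of the first trial. Given $\chi=1$, the number $R$ of initial successes satisfies $\mathbf P_0(R>j)=p^j$ for $j<h^2$. We have $\eta=R/h$ if $R<h^2$, and $\eta=h+1-1/h$ if $R=h^2$. The assertions follow. ∎

### A.2. Blocks

The next construction imitates a critical linear fractional branching process (see [4, Ch. I]).

**Lemma A.2.** *Let $k\ge1$, $0<\epsilon\le\lambda$ and $h\ge2$. There is a finite window of trials, with parameters depending only on earlier outcomes in the window, together with a weighted family of its subsets, such that:*

1. *the weights add up to $\epsilon$, and every set has exactly $k$ segments and contains the first time of the window;*
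2. *$Y_n\le\lambda$ throughout the window;*
3. *the total final mass $W$ of the family satisfies, for every $s>0$,*
$$\lim_{h\to\infty}\mathbf P_0(W>k\lambda s)=\frac{\epsilon}{k\lambda}\,e^{-s}.$$

We call this a *block with parameters* $(k,\epsilon,\lambda,h)$.

*Proof.* The window consists of $k$ rounds. Round $r$ has $N_r=(h+1)^{r-1}$ slots, and consecutive slots are separated by an unused time. In each round, independently, one segment is placed in a uniformly chosen slot. The weight of a set is $\epsilon$ times its probability under this procedure. Since $N_1=1$, property 1 holds.

Let $\lambda G_r$ be the total mass after round $r$, with $G_0=\epsilon/\lambda$. The sets using a given slot of round $r$ have mass $\lambda G_{r-1}/N_r$ just before it. Give the first trial of that slot the parameter $\beta=G_{r-1}/N_r$, or 1 if $G_{r-1}=0$. This is legitimate, because $G_0\le1$ and Lemma A.1 gives inductively $G_r\le(h+1)N_r=N_{r+1}$. The same lemma gives property 2.

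Fix $s>0$ and put $\varphi_h(s)=1-\mathbf E_0e^{-s\eta}$, which tends to $s/(1+s)$. Given the earlier rounds, the slots of a round are independent. Hence
$$\mathbf E_0\big(e^{-sG_r}\mid G_{r-1}\big)=\Big(1-\frac{\varphi_h(s)G_{r-1}}{N_r}\Big)^{N_r}.$$
For $r=1$ this tends to $1-G_0s/(1+s)$. For $r\ge2$ we have $N_r\to\infty$, and its difference from $\exp(-G_{r-1}s/(1+s))$ tends to zero uniformly in $G_{r-1}\in[0,N_r]$. By induction on $r$,
$$\lim_{h\to\infty}\mathbf E_0e^{-sG_r}=1-\frac{G_0\,s}{1+rs}.$$
For $r=k$ this is the Laplace transform of a variable that is exponential with mean $k$ with probability $G_0/k$, and zero otherwise. Since $W=\lambda G_k$, property 3 follows. ∎
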